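# The Price of a Gradient Spike: Sharp Rates for Closed-Loop Orthogonalized Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

OptMuon (Yuan, 2026) places a running maximum in its momentum coefficient to withstand isolated gradient spikes, yet its guarantees assume almost surely bounded gradients. We ask what a spike costs without that assumption, both for OptMuon and for the best possible method. Let $q=1/2$ for ordinary momentum and $q=2/3$ for variance-reduced momentum.

When the noise has a bounded moment of order $p>2$, we prove that the worst-case rate of OptMuon is $\tilde\Theta(T^{-q/2+q/p})$. Under bounded variance alone, its worst-case error does not tend to zero, and a single spike is enough to cause this.

We then let an adversary overwrite any $k$ of the $T$ gradient replies and determine the minimax rate,
$$\Theta\big(T^{-1/2}+\sigma^{1-q}T^{-q/2}+\sigma\sqrt{k/T}+k/T\big).$$
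The last term persists without noise, so the optimal zero-noise rate survives precisely $\mathcal O(\sqrt T)$ spikes. A closed-loop orthogonalized method, CapMuon, attains this rate without knowing the smoothness or the noise level, losing logarithms only in the two spike terms.

## 1 Introduction

Consider the nonconvex problem
$$\min_{X\in\mathbb R^{m\times n}} f(X):=\mathbb E_\xi[f(X;\xi)],\qquad n\le m .$$
We measure a run of $T$ iterations by
$$\mathrm{Err}_T:=\mathbb E\Big[\frac1T\sum_{t=1}^T\|\nabla f(X_t)\|_{\rm F}\Big],$$
the expected gradient norm at a uniformly chosen iterate.

Muon (Jordan et al., 2024) moves along the polar factor of a momentum matrix. OptMuon (Yuan, 2026) also chooses the momentum weight and the step length from the observed gradient norms $g_t$. Its distinctive ingredient is the weight
$$\alpha_{t+1}=\Big(\frac{1+\max_{i\le t}g_i^2}{1+\sum_{i\le t}g_i^2}\Big)^q .$$
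The numerator is meant to stop one large gradient from driving the weight to zero. Without knowing the smoothness or the noise level $\sigma$, OptMuon attains $\tilde{\mathcal O}(\mathcal R_0)$, where
$$\mathcal R_0:=T^{-1/2}+\sigma^{1-q}T^{-q/2}.$$

That analysis assumes $g_t\le\hat G$ and treats $\hat G$ as a constant. It therefore cannot tell whether the running maximum protects the method. It also leaves open how much protection is possible: **how many spikes can the rate $\mathcal R_0$ survive?**

We consider two kinds of spikes. *Natural* spikes come from the tail of unbiased noise with a bounded $p$-th moment. *Injected* spikes are arbitrary replies at $k$ adversarially chosen iterations. Our answers are
$$
\begin{aligned}
\text{OptMuon, natural spikes:}&\quad \tilde\Theta\big(T^{-q/2+q/p}\big),\\
\text{best method, both kinds, }p=2:&\quad \Theta\big(\mathcal R_0+\sigma\sqrt{k/T}+k/T\big).
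\end{aligned}
$$

**Contributions.**

- **Sharp Rates for OptMuon.** We analyze the unmodified algorithm without bounded gradients. For $n\ge2$ and $p>2$, its two variants have exact exponents $(p-2)/(4p)$ and $(p-2)/(3p)$. At $p=2$ neither has a uniform convergence guarantee.
- **A Spike-Tolerant Closed-Loop Method.** CapMuon limits the amount of gradient energy that one reply can contribute. It needs only bounded variance and tolerates spikes of any size, including bursts.
- **The Minimax Cost of Spikes.** Matching lower bounds hold for every randomized method. At a fixed positive noise level, the rate $\mathcal R_0$ is attainable if and only if $k=\mathcal O(T^{1-q})$. At zero noise the threshold is $\sqrt T$.
- **A Limit to Adaptivity.** No method attains the minimax rate while knowing neither $\sigma$ nor $k$.

**Organization.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 describes both algorithms, Section 5 states the guarantees, and Section 6 concludes. All proofs are in the appendix.

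## 2 Related Work

**Noise-Adaptive Methods.** AdaGrad-Norm (Ward et al., 2020) adapts to the noise level under average smoothness. STORM (Cutkosky and Orabona, 2019), STORM$^+$ (Levy et al., 2021) and META-STORM (Liu et al., 2022) do so with variance reduction, assuming bounded gradients or bounded gradient differences. Jiang et al. (2024) obtain $\mathcal O(T^{-1/3})$ without such bounds, and Jiang et al. (2026) continue this line. The new content of our guarantee for CapMuon is the case $k>0$.

**Lower Bounds from Rare Events.** Noise atoms of probability about $1/T$ are used against Adam by Jin et al. (2026) and in arXiv:2612.33258. We use the same device to start our construction. The subsequent failure is specific to OptMuon. The running maximum keeps the momentum window short, and the Frobenius-scaled polar step then drifts uphill.

**Corrupted Gradients.** Van Erven et al. (2021) and Zhang and Cutkosky (2025) allow $k$ outlying rounds in online convex optimization. Karimireddy et al. (2021) treat nonconvex problems in which a bounded fraction of each round's gradients is corrupted, and we borrow their centered clipping. Our adversary can instead control all replies for $k$ consecutive iterations. The term $\sigma\sqrt{k/T}$ is familiar from robust mean estimation (see Lugosi and Mendelson, 2021). Our bound $k/T$ adapts the hidden-bump idea of Chewi et al. (2023).

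**Comparison with Representative Results.** Table 1 summarizes the guarantees.

| Method | Noise | Injected spikes | Rate |
|---|---|---|---|
| OptMuon (Yuan, 2026) | bounded gradients | none | $\tilde{\mathcal O}(\mathcal R_0)$ |
| Ada-STORM (Jiang et al., 2024) | $p=2$ | none | $\mathcal O(T^{-1/3})$ |
| OptMuon (Theorems 3, 4) | $p>2$ | none | $\tilde\Theta(T^{-q/2+q/p})$ |
| OptMuon (Theorem 4) | $p=2$ | none | $\Omega(1)$ |
| CapMuon (Theorem 7) | $p=2$ | $k$ | $\mathcal O(\mathcal R_0)+\tilde{\mathcal O}(\sigma\sqrt{k/T}+k/T)$ |
| Minimax (Corollary 9) | $p=2$ | $k$ | $\Theta(\mathcal R_0+\sigma\sqrt{k/T}+k/T)$ |

*Table 1: Worst-case expected gradient norm.*

## 3 Preliminaries

**Notation.** The norm $\|\cdot\|$ is the Frobenius norm. We write
$$\mu_t=\nabla f(X_t),\qquad G_t=\nabla f(X_t;\xi_t),\qquad g_t=\|G_t\|.$$
The symbol $\mathbb E_t$ conditions on everything before $\xi_t$ is drawn. The map $\operatorname{clip}_\tau$ is the projection onto the Frobenius ball of radius $\tau$.

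Unless stated otherwise, constants $C,c>0$ depend only on $L,\Delta,\theta,n,p$ and a fixed upper bound on $\sigma$. They never depend on $m$, $T$ or $k$. The notation $\tilde{\mathcal O}$ also hides powers of $\ln(eT)$.

### 3.1 Orthogonalization Operator

For a thin singular value decomposition $M=U\Sigma W^\top$, put $\operatorname{Orth}(M)=UW^\top$, with any measurable choice when $M$ is rank deficient. This matrix has spectral norm $1$ and Frobenius norm $\sqrt n$. It satisfies $\langle \operatorname{Orth}(M),M\rangle=\|M\|_*$.

### 3.2 Standing Assumptions

**Assumption 1 (Initial gap).** $f(X_1)-\inf f\le\Delta$.

**Assumption 2 (Noise).** The samples are independent. For some $p\ge2$ and every $X$,
$$\mathbb E\nabla f(X;\xi)=\nabla f(X),\qquad \mathbb E\|\nabla f(X;\xi)-\nabla f(X)\|^p\le\sigma^p .$$

**Assumption 3 (Smoothness).** One of the following holds for all $X,Y$.

- (a) *Average:* $\|\nabla f(X)-\nabla f(Y)\|\le L\|X-Y\|$.
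- (b) *Mean-square:* $\mathbb E\|\nabla f(X;\xi)-\nabla f(Y;\xi)\|^2\le L^2\|X-Y\|^2$.
- (c) *Individual:* $\|\nabla f(X;\xi)-\nabla f(Y;\xi)\|\le L\|X-Y\|$ for every $\xi$.

We have (c) ⇒ (b) ⇒ (a), and (a) gives $\|\nabla f\|^2\le2L(f-\inf f)$.

**Assumption 4 (Injected spikes).** In each iteration the method requests the gradient of one fresh sample at one or two points. An adversary sees $f$, the history and the current sample. In at most $k$ iterations it replaces the replies by arbitrary matrices. The method is not told which iterations these are.

## 4 The Algorithms

Each algorithm has two variants.

- **Option A** has $q=1/2$ and one query per iteration. We set $G_t'=G_t$.
- **Option I** has $q=2/3$ and also queries $G_t'=\nabla f(X_{t-1};\xi_t)$.

Both start from $M_0=0$ and $X_0=X_1$, with a learning rate $\theta>0$.

### 4.1 OptMuon

Put $\kappa=1-q$, $N_t=1+\max_{i\le t}g_i^2$ and $H_t=1+\sum_{i\le t}g_i^2$, with $N_0=H_0=1$. Define
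$$\alpha_t=(N_{t-1}/H_{t-1})^q,\qquad w_t=(N_{t-1}/H_{t-1})^{\kappa},\qquad \omega_t=w_t/\alpha_t ,$$
and give all three the value $1$ at $t=0$. The gradient estimate $V_t$ is
$$
\begin{aligned}
\text{Option A:}&\quad M_t=G_t+(1-\alpha_t)M_{t-1},&V_t&=\alpha_tM_t,\\
\text{Option I:}&\quad M_t=G_t+(1-\alpha_t)(M_{t-1}-G_t'),&V_t&=M_t .
\end{aligned}
$$
With $v_t=\|V_t\|$ and $R_t=1+\sum_{i\le t}v_i^2/w_i$, both updates of Yuan (2026) take the form
$$X_{t+1}=X_t-\eta_t\operatorname{Orth}(V_t),\qquad \eta_t=\theta v_t\min\{w_t,R_t^{-1/2}\}.$$

We use the following consequence of the coefficient lemma in Section 4 of that paper.

**Lemma 1 (Yuan, 2026).** For every gradient sequence and every $t\ge1$,
$$\frac1{\alpha_t}\le\frac1{\alpha_{t-1}}+q,\qquad \alpha_{t-1}\le2\alpha_t,\qquad (1-\alpha_t)\omega_t\le\Big(1-\frac{\alpha_t}3\Big)\omega_{t-1}.$$

### 4.2 CapMuon

CapMuon keeps the exponents $q$ and the polar direction. It replaces the ratio $N_t/H_t$ by an energy budget $H$, which doubles whenever it is exhausted. One reply can use at most a fraction $1/K$ of the budget, so the $k$ injected replies use only a small part of it. The step size is at most $\theta/K$, so these replies also move the iterate only a bounded total distance.

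**Algorithm 1 (CapMuon).** The inputs are $T$, $k$, $\theta$, the initial point, and a first budget $H_{\rm init}$ whose default is $1$. Set $K=2000(k+1)$ and $H=H_{\rm init}$.

Each epoch restarts from the initial point with $M_0=0$ and uses
$$\alpha=H^{-q},\qquad \tau=\sqrt{H/K},\qquad \eta=\frac{\theta}{\max\{\sqrt{TH^{1-q}},\,K\}} .$$
For $t=1,2,\dots$ within the epoch:

- **S1)** Receive the possibly corrupted replies $\tilde G_t,\tilde G_t'$. In Option A, $\tilde G_t'=\tilde G_t$.
- **S2)** Set $I_t=\operatorname{clip}_\tau(\tilde G'_t-M_{t-1})$ and $D_t=\operatorname{clip}_\tau\big((\tilde G_t-\tilde G_t')/\alpha\big)$.
- **S3)** Set $M_t=M_{t-1}+\alpha(I_t+D_t)$ and $X_{t+1}=X_t-\eta\operatorname{Orth}(M_t)$.
- **S4)** If $\sum_{i\le t}\|I_i\|^2>H$, double $H$ and begin a new epoch.

The method stops after $T$ iterations in total, and $\mathrm{Err}_T$ averages over all of them. When nothing is clipped, S3 is an exponential moving average in Option A and the STORM recursion in Option I. We have not optimized the constant $2000$.

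## 5 Convergence Guarantees

Assumptions 1 and 2 hold throughout.

### 5.1 Analysis for OptMuon

Here $k=0$. Option A is analyzed under Assumption 3(a) and Option I under Assumption 3(c).

The weight $\alpha_t$ can rise by an unbounded factor after a spike. To account for this, we measure the tracking error relative to the current value of the running maximum. Let $\Lambda=\ln(eTN_T)$ and
$$U_a=\sum_{t=1}^TN_t^{-a}w_t\|V_t-\mu_t\|^2 .$$

**Lemma 2 (Weighted Tracking Error).** (Proof in Appendix A.2.) For every $a\in[0,1]$,
$$\mathbb EU_a\le C\,\mathbb E[N_T^{1-a}\Lambda^2].$$

**Theorem 3.** (Proof in Appendix A.3.) If $p>2$, both variants of OptMuon satisfy
$$\mathrm{Err}_T=\tilde{\mathcal O}\Big(T^{-1/2}\,(1+\sigma T^{1/2})^{1-q}\,(1+\sigma T^{1/p})^{q}\Big).$$

**Theorem 4.** (Proof in Appendix A.4.) Fix $m\ge n\ge2$, $p\ge2$ and $L,\Delta,\sigma,\theta>0$. There is $c>0$, depending on $p,L,\Delta,\sigma,\theta$, with the following property. For every sufficiently large $T$, some instance satisfying Assumptions 1, 2 and 3(c) forces
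$$\mathrm{Err}_T\ge c\,T^{-q/2+q/p}.$$
This holds for each variant of OptMuon.

**Remark.** ① The proof of Theorem 3 uses $p>2$ only to control the largest noise sample. For sub-Gaussian noise that sample has size $\mathcal O(\sigma\sqrt{\ln(eT)})$, so the rate $\tilde{\mathcal O}(\mathcal R_0)$ holds without bounded gradients.

② Theorem 4 is consistent with Yuan (2026), since its instance has $\hat G\asymp T^{1/p}$. It shows that the constants in that analysis must grow at least like $\hat G^{\,q}$, up to logarithms.

### 5.2 Analysis for CapMuon

Now $p=2$ and Assumption 4 applies. Option A is analyzed under Assumption 3(a), and Option I needs only Assumption 3(b). Put $\delta=nL^2\theta^2$. The next two lemmas concern one epoch, with budget $H$ and length $\nu$, conditionally on the history before it.

**Lemma 5 (Cost of an Epoch).** (Proof in Appendix B.2.)
$$\mathbb E\sum_{t=1}^\nu\|\mu_t\|\le C\Big(\sqrt{TH^{1-q}}+K+H^q+\sqrt{KH}+\sigma\sqrt{K\,\mathbb E\nu}\Big).$$

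**Lemma 6 (Stability of the Budget).** (Proof in Appendix B.3.) Suppose $500\delta^2K\le T$. There is $H_*=C(1+\sigma^2T)$ such that an epoch with $H\ge H_*$ exhausts its budget with probability at most $1/4$.

**Theorem 7.** (Proof in Appendix B.4.) Let $1\le H_{\rm init}\le1+\sigma^2T$ and $\ell=\ln\big(e(1+\sigma^2T)/H_{\rm init}\big)$. Against every adversary, CapMuon satisfies
$$\mathrm{Err}_T\le C\Big(T^{-1/2}+\sigma^{1-q}T^{-q/2}+\sigma\sqrt{\frac{k\ell}T}+\frac{k\ell}T\Big).$$

**Remark.** The default $H_{\rm init}=1$ requires no knowledge of $L$, $\Delta$ or $\sigma$. With this choice the bound has no logarithm when either $k=0$ or $\sigma=0$.

### 5.3 Lower Bounds for All Methods

We normalize $L=\Delta=1$. Let $X_{\rm out}$ be the output of any randomized method that uses $T$ iterations of the oracle in Assumption 4.

**Theorem 8.** (Proof in Appendix C.) Let $1\le k\le T$ and $0\le\sigma\le1$. The following instances depend on one matrix entry and satisfy Assumption 3(c).

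- (a) Some noiseless instance with at most $k$ injected spikes has $\mathbb E\|\nabla f(X_{\rm out})\|\ge k/(72T)$.
- (b) There is a noiseless instance with at most $k$ injected spikes, and an instance with variance at most $\sigma^2$ and no injected spikes, whose expected errors sum to at least $\frac38\sigma\sqrt{k/T}$.

Without spikes, in sufficiently high dimension, every randomized method needs $\Omega(\epsilon^{-2})$ iterations to reach a small error $\epsilon$ (Carmon et al., 2020). It needs $\Omega(\sigma^2\epsilon^{-4})$ under Assumption 3(a) and $\Omega(\sigma\epsilon^{-3})$ under Assumption 3(b) (Arjevani et al., 2023). Combining these bounds with Theorem 8, and with Theorem 7 for $H_{\rm init}=1+\sigma^2T$, gives the minimax rate.

**Corollary 9.** Fix $n$, let $m$ be unrestricted, and take $p=2$, $\sigma\le1$ and $0\le k\le T$. The minimax value of $\mathbb E\|\nabla f(X_{\rm out})\|$ is
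$$\Theta\Big(T^{-1/2}+\sigma^{1-q}T^{-q/2}+\sigma\sqrt{k/T}+k/T\Big),$$
with $q=1/2$ under average smoothness and $q=2/3$ under mean-square smoothness.

**Remark.** ① The term $k/T$ comes from the adversary's choice of timing. If noiseless replies were corrupted independently with probability below $1/2$, repeated queries would recover the exact gradient with high probability.

② The input $k$ cannot be removed from Theorem 7. Take $\sigma=1$ and $T^{1-q}\ll k\ll T$. A method adapting to both $k$ and $\sigma$ would have errors $\mathcal O(T^{-1/2}+k/T)$ and $\mathcal O(T^{-q/2})$ on the two instances of Theorem 8(b). Their sum would be $o(\sqrt{k/T})$, a contradiction.

## 6 Conclusion

A running maximum prevents the momentum weight from collapsing, but it lets one sample shorten the averaging window for the rest of the run. For OptMuon this costs a factor $T^{q/p}$, up to logarithms. Capping each sample's contribution avoids the loss and gives the optimal tolerance to arbitrary spikes.

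**Limitations and Future Work.** CapMuon uses restarts and needs the horizon. Corollary 9 covers the range $\sigma^2\le L\Delta$ and does not track the dependence on $n$. We do not know whether the logarithms in Theorem 7 are necessary for unknown $\sigma$. The instance in Theorem 4 depends on $T$ and requires $n\ge2$. Finally, our oracle returns gradients only, and observed loss values might reduce the term $k/T$.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- S. Chewi, S. Bubeck, A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. *ALT*, 2023.
- A. Cutkosky, H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.
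- A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.
- T. van Erven, S. Sachs, W. Koolen, W. Kotłowski. Robust online convex optimization in the presence of outliers. *COLT*, 2021.
- W. Jiang, S. Yang, Y. Wang, L. Zhang. Adaptive variance reduction for stochastic optimization under weaker assumptions. *NeurIPS*, 2024.
- W. Jiang, Y. Wang, S. Yang, L. Zhang, Z. Li. Adaptive variance reduction across smoothness and noise conditions. arXiv:2610.13799, 2026.
- R. Jin, D. Cheng, L. Chen, J. Luo, H. Zhou, Y. Zhang. Adam under generalized smoothness with second-moment-type stochastic gradients. arXiv:2609.37787, 2026.
- K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.
- S. P. Karimireddy, L. He, M. Jaggi. Learning from history for Byzantine robust optimization. *ICML*, 2021.
- K. Levy, A. Kavis, V. Cevher. STORM+: Fully adaptive SGD with recursive momentum for nonconvex optimization. *NeurIPS*, 2021.
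- Z. Liu, T. D. Nguyen, T. H. Nguyen, A. Ene, H. L. Nguyen. META-STORM: Generalized fully-adaptive variance reduced SGD for unbounded functions. Preprint, 2022.
- G. Lugosi, S. Mendelson. Robust multivariate mean estimation: The optimality of trimmed mean. *Ann. Statist.*, 2021.
- B. Rogozin. An estimate for concentration functions. *Theory Probab. Appl.*, 1961.
- R. Ward, X. Wu, L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *JMLR*, 2020.
- G. Yuan. OptMuon: Closed-loop orthogonalized momentum methods for stochastic optimization with zero-noise optimality. arXiv:2606.08783, 2026.
- J. Zhang, A. Cutkosky. Unconstrained robust online convex optimization. *ICML*, 2025.
- The heavy tail behavior of Adam: Sharp rates and a phase transition at $p=6/5$. arXiv:2612.33258, 2026.

# Appendix

Appendices A, B and C contain the proofs for Sections 5.1, 5.2 and 5.3, respectively.

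## A Proofs for Section 5.1

Write $\varepsilon_t=G_t-\mu_t$, $S_t=V_t-\mu_t$, $s_t=\|S_t\|$ and $y_t=v_t/\sqrt{w_t}$, with $y_0=0$. Note that $\omega_t\alpha_t^2=N_{t-1}/H_{t-1}\le1$.

Call $t$ a *jump* if $g_t^2>2N_{t-1}$. Each jump doubles $N_t$, so there are at most $2\Lambda$ jumps.

### A.1 Supporting Bounds

**Crude bounds.** We have $\eta_t\le\theta\sqrt{w_t}\le\theta$. Hence $\|\mu_t\|\le CT$ and $\mathbb EN_T\le CT^2$. It follows that $\mathbb Ee^\Lambda\le CT^3$, so each fixed moment of $\Lambda$ is $\tilde{\mathcal O}(1)$.

In Option A, $\|M_t\|\le g_t+\sqrt{H_{t-1}}$. Indeed, this bound at $t-1$ gives $\|M_{t-1}\|\le(1+\alpha_t)\sqrt{H_{t-1}}$, which closes the induction. Consequently
$$\max\{\alpha_t,\alpha_{t+1}\}\|M_t\|\le2\sqrt{N_t},\qquad y_t^2\le4H_T\qquad\text{(Option A)}.\tag{1}$$

In Option I, $\omega_t=1/w_t$ and $M_t=(1-\alpha_t)(M_{t-1}+G_t-G_t')+\alpha_tG_t$. Lemma 1 and individual smoothness give
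$$y_t\le y_{t-1}+g_t+L\sqrt n\,\theta\qquad\text{(Option I)}.\tag{2}$$

In both cases $R_T\le CT^3N_T$. Therefore
$$\sum_t\frac{\eta_t^2}{w_t}\le\theta^2\sum_t\frac{y_t^2}{R_t}\le\theta^2\ln R_T\le C\Lambda.\tag{3}$$

**Three filter bounds.** Let $\lambda_t=N_t^{-a}$. For $Y_t=(1-\alpha_t)Y_{t-1}+u_t$ with $Y_0=0$, put $|Y|^2=\sum_t\lambda_tw_t\|Y_t\|^2$. Then
$$|Y|\le2\sum_t\sqrt{\lambda_t\omega_t}\,\|u_t\|,\tag{4}$$
$$|Y|^2\le4\sum_t\lambda_t\omega_t\|u_t\|^2/\alpha_t,\tag{5}$$
$$\mathbb E|Y|^2\le4\,\mathbb E\sum_t\lambda_{t-1}\omega_t\|u_t\|^2\qquad\text{if }\mathbb E_tu_t=0.\tag{6}$$

To prove them, use Lemma 1 and telescoping to obtain
$$\sum_{t\ge i}w_t\prod_{j=i+1}^t(1-\alpha_j)\le\omega_i\sum_{t\ge i}\alpha_t\prod_{j=i+1}^t(1-\alpha_j/3)\le4\omega_i .$$
Since $\lambda_t$ is nonincreasing, the triangle inequality over the individual inputs gives (4). Unrolling $\|Y_t\|^2\le(1-\alpha_t)\|Y_{t-1}\|^2+\|u_t\|^2/\alpha_t$ gives (5).

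For (6), set $P_t=\lambda_{t-1}\omega_t\|Y_t\|^2$ and $B_t=\lambda_{t-1}\omega_t\|u_t\|^2$, with $P_0=0$. Then
$$\mathbb E_tP_t\le(1-\alpha_t/3)P_{t-1}+\mathbb E_tB_t .$$
Summing gives $\mathbb E\sum\alpha_tP_{t-1}\le3\,\mathbb E\sum B_t$. Using the recursion once more gives $\mathbb E\sum\alpha_tP_t\le4\,\mathbb E\sum B_t$, which implies (6).

### A.2 Proof of Lemma 2

The error satisfies
$$S_t=(1-\alpha_t)S_{t-1}+\alpha_t\varepsilon_t+(1-\alpha_t)d_t,$$
where
$$d_t=\begin{cases}\mu_{t-1}-\mu_t+(\alpha_t-\alpha_{t-1})M_{t-1}&\text{in Option A},\\ G_t-G_t'-(\mu_t-\mu_{t-1})&\text{in Option I}.\end{cases}$$
The initial error is irrelevant because $\alpha_1=1$. By linearity it suffices to bound the contribution of each input to $\mathbb E|S|^2=\mathbb EU_a$.

**Bounding the movement terms.** Apply (5) to $\mu_{t-1}-\mu_t$ in Option A, and (6) to $d_t$ in Option I. In both cases the contribution is at most $C\,\mathbb E\sum_{t\ge2}\eta_{t-1}^2/w_t$. This is at most $C\,\mathbb E\Lambda$ by Lemma 1 and (3).

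**Bounding the change of weight.** By (1),
$$\|(\alpha_t-\alpha_{t-1})M_{t-1}\|\le2\sqrt{N_t}\,\big|\ln(\alpha_t/\alpha_{t-1})\big| .$$
The total variation of $\ln\alpha_t$ is at most $\ln N_T+\ln H_T\le C\Lambda$. So (4) bounds this contribution by $C\,\mathbb E[N_T^{1-a}\Lambda^2]$.

**Bounding the noise.** Let $J_t$ be the indicator of a jump and $\pi_t=\mathbb E_tJ_t$. Split
$$\varepsilon_t=J_tG_t+\zeta_t-b_t,$$
where
$$\zeta_t=(1-J_t)G_t-\mathbb E_t[(1-J_t)G_t],\qquad b_t=\mathbb E_t[J_tG_t].$$

Each jump adds at most $2N_T^{(1-a)/2}$ to the right side of (4). Hence the input $\alpha_tJ_tG_t$ contributes at most $C\,\mathbb E[N_T^{1-a}\Lambda^2]$.

Away from jumps $g_t^2/H_{t-1}\le2$, so $g_t^2/H_{t-1}\le2\ln(H_t/H_{t-1})$. By (6), the input $\alpha_t\zeta_t$ contributes at most
$$4\,\mathbb E\sum_tN_{t-1}^{1-a}(1-J_t)\frac{g_t^2}{H_{t-1}}\le C\,\mathbb E[N_T^{1-a}\Lambda].$$

For the last input, Cauchy–Schwarz gives $\|b_t\|^2\le\pi_t(\sigma^2+\|\mu_t\|^2)$. Also $\lambda_t\|\mu_t\|^2\le2N_t^{1-a}+2\|\varepsilon_t\|^2$. Thus
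$$\mathbb E_t[\lambda_t\|b_t\|^2]\le C\pi_t\,\mathbb E_tN_t^{1-a}\le C\,\mathbb E_t[J_tN_t^{1-a}].$$
The second step is Chebyshev's association inequality: given the past, both $J_t$ and $N_t$ are nondecreasing functions of $g_t$. By (5), the input $\alpha_tb_t$ contributes at most $C\,\mathbb E[N_T^{1-a}\Lambda]$. ∎

### A.3 Proof of Theorem 3

**Weighted descent.** Smoothness gives
$$f(X_{t+1})\le f(X_t)-\eta_tv_t+\sqrt n\,\eta_ts_t+\tfrac12Ln\eta_t^2 .$$
Multiply by the nonincreasing weights $N_t^{-a/2}$ and sum. Cauchy–Schwarz and (3) give
$$W_a:=\sum_tN_t^{-a/2}\eta_tv_t\le C\big(\Lambda+\sqrt{\Lambda U_a}\big).\tag{7}$$
Partial sums with $a=0$ likewise give $\max_t\|\mu_t\|^2\le C(\Lambda+\sqrt{\Lambda U_0})$.

**Bounding the running maximum.** Let
$$r=\min\{p/2,3/2\}>1,\qquad \mathcal N=\|N_T\|_{L^r}<\infty,\qquad \mathcal E=\max_t\|\varepsilon_t\|^2 .$$
Then $\|\mathcal E\|_{L^r}\le\sigma^2T^{2/p}$. Lemma 2 and Hölder's inequality give
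$$\mathbb EU_a=\tilde{\mathcal O}(\mathcal N^{1-a}).\tag{8}$$
We also have $N_T\le1+2\mathcal E+C(\Lambda+\sqrt{\Lambda U_0})$. Since $r<2$, another use of Hölder's inequality yields $\mathcal N=\tilde{\mathcal O}(1+\sigma^2T^{2/p}+\sqrt{\mathcal N})$. Hence
$$\mathcal N=\tilde{\mathcal O}(1+\sigma^2T^{2/p}).\tag{9}$$

**Bounding the step normalizer.** Let $\Gamma=\max\{H_T^\kappa,\sqrt{R_T}\}$, so that $v_t^2\le\Gamma\eta_tv_t/\theta$. If $t$ is not a jump, then $N_t\le3N_{t-1}$ and
$$1/w_t\le2(H_T/N_t)^\kappa.\tag{10}$$
The sum $R'$ of $y_t^2$ over non-jumps therefore satisfies $R'\le CH_T^\kappa\Gamma W_{2\kappa}$.

At a jump, use (1) in Option A. In Option I, iterate (2) back to the last non-jump, or to time $0$, to get $y_t\le\sqrt{R'}+C\Lambda\sqrt{N_T}$. Since $N_T\le H_T$, both cases give
$$\Gamma^2\le C\Lambda^3\big(R'+H_T^{2\kappa}N_T^{1-2\kappa}\big).$$
Substituting the bound on $R'$ and solving for $\Gamma$,
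$$\Gamma\le C\Lambda^3H_T^\kappa\big(W_{2\kappa}+N_T^{1/2-\kappa}\big).$$

**Final bound.** Let $\mathcal G=\sum_t\|\mu_t\|^2$. At non-jumps use $\|\mu_t\|^2\le2v_t^2+2s_t^2$ and (10). At jumps use $\|\mu_t\|^2\le2N_T+2\mathcal E$. This gives
$$\mathcal G\le H_T^\kappa Z+C\Lambda\mathcal E,\qquad Z=C\Lambda^3\Big[W_0\big(W_{2\kappa}+N_T^{1/2-\kappa}\big)+U_\kappa+N_T^q\Big].$$
With $\mathcal S=\sum_t\|\varepsilon_t\|^2$ we have $H_T\le1+2\mathcal G+2\mathcal S$. Young's inequality then gives
$$\mathcal G\le C\big(Z^{1/q}+Z(1+\mathcal S)^\kappa+\Lambda\mathcal E\big).$$

The event $\Omega=\{N_T\le T^5\}$ fails with probability at most $CT^{-3}$. Since $\sqrt{\mathcal G}\le CT^{3/2}$, its complement contributes $\mathcal O(1)$ to $\mathbb E\sqrt{\mathcal G}$.

On $\Omega$ we have $\Lambda\le C\ln(eT)$. So (7), (8) and Cauchy–Schwarz give $\mathbb E[Z\mathbf 1_\Omega]=\tilde{\mathcal O}(\mathcal N^q)$. Because $1/(2q)\le1$, Jensen's inequality and Cauchy–Schwarz yield
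$$\mathbb E\sqrt{\mathcal G}=\tilde{\mathcal O}\Big(\sqrt{\mathcal N}+\mathcal N^{q/2}(1+\sigma^2T)^{\kappa/2}+\sigma T^{1/p}\Big).$$
Insert (9) and use $\mathrm{Err}_T\le T^{-1/2}\,\mathbb E\sqrt{\mathcal G}$. ∎

### A.4 Proof of Theorem 4

**The instance.** The losses depend only on $x=(x^1,x^2)=(X_{11},X_{22})$, and the run starts at $0$. All gradients are diagonal, and we identify them with vectors in $\mathbb R^2$. The update becomes $x\leftarrow x-\eta_t\operatorname{sign}(V_t)$, where $\operatorname{sign}(0)$ is some value in $[-1,1]$.

Fix a smooth $\phi:\mathbb R^2\to[0,1]$ that vanishes near $0$ and equals $1$ for $\|x\|\ge\theta/2$. Fix a smooth $\Psi\ge-\Delta$ with bounded first and second derivatives such that $\Psi(u)=u$ for $u\ge-\Delta/2$. For small constants $c_0,\beta_0>0$, set
$$h=c_0T^{1/p},\qquad \beta=\beta_0T^{q/p-q/2},\qquad \mu=c_0\beta\,(6,-7).$$

Let $\xi\in\{\pm1\}$ have mean $\beta$. Independently, let $\zeta$ take each of the values $\pm1$ with probability $1/(2T)$, and equal $0$ otherwise. Define
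$$f(x;\xi,\zeta)=\phi(x)\Big[\Psi(\langle\mu,x\rangle)+c_0(\xi-\beta)(2x^1+x^2)\Big]+\zeta h\,(x^1-x^2).$$
The initial gap is at most $\Delta$. The sample Hessians and the $L^p$ norm of the noise are at most $Cc_0$. Hence the assumptions hold once $c_0$ is small.

**The spike.** With probability bounded below by a constant, exactly one $\zeta_t$ is nonzero, it equals $+1$, and it occurs by time $T/2$. Condition on such a sequence $(\zeta_t)$.

Before the spike all gradients vanish and the iterate stays at $0$. For large $T$, the spike moves it to $-\eta(1,-1)$ with $\theta/2\le\eta\le\theta$. For small $\beta_0$, this point has $\langle\mu,x\rangle\ge-\Delta/4$ and lies in
$$\mathcal D=\{x:\ x^1-x^2\le-\theta,\ \langle\mu,x\rangle>-\Delta/2\}.$$

Number the later iterations $j=1,2,\dots$. In $\mathcal D$ the true gradient is $\mu$, and the sample gradient is
$$c_0\big[\xi_j(2,1)+4\beta(1,-2)\big].$$
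Its squared norm $g^2=5c_0^2(1+16\beta^2)$ is deterministic. As long as the iterates remain in $\mathcal D$, it follows that
$$\alpha_j=\Big(1+\frac{j-1}B\Big)^{-q},\qquad B=\frac{1+2h^2}{g^2}\asymp T^{2/p}.$$
In particular, $\alpha_1=1$ erases the spike from the momentum. Thus
$$V_j=c_0\big[z_j(2,1)+4\beta\chi_j(1,-2)\big],\qquad z_j=\sum_{i\le j}c_{ji}\xi_i,\qquad \chi_j=\sum_{i\le j}c_{ji}.\tag{11}$$
Here $c_{ji}=\alpha_jP_{ji}$ in Option A and $c_{ji}=\alpha_iP_{ji}$ in Option I, with $P_{ji}=\prod_{l=i+1}^j(1-\alpha_l)$. We use these formulas to define $\alpha_j$, $z_j$ and $V_j$ for all $j\le T$.

**The coefficients.** We claim that
$$\tfrac12\le\chi_j\le1,\qquad \sum_{j\ge i}c_{ji}\le3.\tag{12}$$
Since $\alpha_j$ decreases, the coefficients of Option A are at most those of Option I, for which $\chi_j=1$. In Option A, Lemma 1 gives
$$\chi_j\ge\alpha_j+(1-\alpha_j)(1-\alpha_j/2)\chi_{j-1},$$
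so $\chi_j\ge1/2$ by induction. Lemma 1 also gives $P_{ji}/\alpha_j-P_{j+1,i}/\alpha_{j+1}\ge(1-q)P_{ji}$. Summing this over $j$ proves the last claim.

**The drift.** Let $\psi_j=\|V_j\|\langle\mu,\operatorname{sign}V_j\rangle$ and $r_j=\min\{1,8\beta/|z_j|\}$. If $|z_j|>8\beta$, both entries of $V_j$ have the sign of $z_j$, and
$$\psi_j=-\sqrt5\,c_0^2\beta\,\operatorname{sign}(z_j)\sqrt{z_j^2+16\beta^2\chi_j^2}.$$
Otherwise $\psi_j\le117\sqrt5\,c_0^2\beta^2$. In both cases
$$\psi_j\le\sqrt5\,c_0^2\beta\,(-z_j+125\beta r_j).\tag{13}$$
Since $z_j$ has positive mean, the method drifts uphill unless $z_j$ is often near zero.

By (12), $\sum_{i\le j}z_i$ has mean at least $\beta j/2$ and coefficients at most $3$. Hoeffding's inequality and a union bound show that
$$\sum_{i\le j}z_i\ge\frac{\beta j}4-\frac{\sqrt h}\beta\qquad\text{for all }j\le T,\tag{14}$$
except with probability $Te^{-\sqrt h/18}=o(1)$.

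**Visits near zero.** For $j\le B/2$ we have $\alpha_j\ge3/4$. Hence $|z_j|\ge2\alpha_j-\chi_j\ge1/2$ and $r_j\le16\beta$.

For $j>B/2$, fix a large constant $Q$ and let $J=\lceil Q/\alpha_j\rceil$. For large $T$ we have $J\le j/2$, and $\alpha_l\le\min\{2\alpha_j,0.9\}$ whenever $j/2\le l\le j$. Using $1-\alpha_l\ge e^{-3\alpha_l}$, the last $J$ coefficients of $z_j$ are all at least $\alpha_je^{-6Q}$.

We apply the Kolmogorov–Rogozin inequality (Rogozin, 1961) in the following form. Suppose $J$ summands of an independent sum each put mass at most $3/4$ on every interval of length $b$. Then the sum puts mass at most $C/\sqrt J$ on every such interval. Taking $b=\alpha_je^{-6Q}$ gives
$$\mathbb P(|z_j|\le u)\le C\big(1+ue^{6Q}/\alpha_j\big)\sqrt{\alpha_j/Q}.$$
With $u=\sqrt\beta\,\alpha_j^{1/4}$ we obtain
$$\mathbb Er_j\le\frac{8\beta}u+\mathbb P(|z_j|\le u)\le C\sqrt{\alpha_j/Q}+C_Q\sqrt\beta\,\alpha_j^{-1/4}.$$
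In this range $\alpha_j\asymp(B/j)^q$, and $\beta\le C\beta_0\sqrt{\alpha_T}$. Therefore
$$\mathbb E\sum_{B/2<j\le T}\frac{r_j}j\le\frac C{\sqrt Q}+C_Q\sqrt{\beta_0}.$$

Choose $Q$, and then $\beta_0$, so that this is at most $1/4000$ and $16\beta\le1/1000$. By Markov's inequality, with probability at least $3/4$,
$$\sum_{i\le j}r_i\le j/500\qquad\text{for all }j\le T.\tag{15}$$

**Staying in $\mathcal D$.** On the events (14) and (15), inequality (13) bounds every partial sum of the $\psi_i$ by $C\sqrt h$. Suppose the first $j$ iterates after the spike lie in $\mathcal D$. The factors $\gamma_i=\min\{w_i,R_i^{-1/2}\}$, $i\le j$, are then nonincreasing and at most $1/h$. By Abel summation, the total decrease of $\langle\mu,x\rangle$ over these steps is
$$\theta\sum_{i\le j}\gamma_i\psi_i\le C/\sqrt h<\Delta/4$$
for large $T$.

Moreover, (11) shows that the first entry of $\operatorname{sign}V_i$ is never smaller than the second. Hence $x^1-x^2$ does not increase, and the next iterate also lies in $\mathcal D$.

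With probability bounded below, at least $T/2$ iterates therefore have gradient $\mu$. Since $\|\mu\|\asymp T^{q/p-q/2}$, the theorem follows. ∎

## B Proofs for Section 5.2

### B.1 The Error Recursion

Fix an epoch. Its length $\nu\le T$ is a stopping time, and all sums run over $t\le\nu$. In this appendix set
$$\mu_t'=\mathbb E_tG_t',\qquad \varepsilon_t=G_t'-\mu_t',\qquad S_t=M_{t-1}-\mu_t',\qquad \lambda=L\sqrt n\,\eta .$$
Then $S_t$ is predictable, $\|S_1\|\le\sqrt{2L\Delta}$, and $\lambda^2\le\delta/(TH^{1-q})$. We claim that
$$S_{t+1}=S_t+\alpha\operatorname{clip}_\tau(\varepsilon_t-S_t)+\alpha c_t+d_t,\tag{16}$$
where $\|c_t\|\le4\tau\mathbf 1\{t\text{ is corrupted}\}+\delta\tau K/T$ and $d_t$ is as follows.

In Option A, $d_t=\mu_t-\mu_{t+1}$, so $\|d_t\|\le\lambda$.

In Option I, let $Z_t=(G_t-G_t')/\alpha$ and $d_t=\alpha(\operatorname{clip}_\tau Z_t-\mathbb E_t\operatorname{clip}_\tau Z_t)$. Then $\mathbb E_td_t=0$ and $\mathbb E_t\|d_t\|^2\le\lambda^2$. The clipping bias is placed in $c_t$, and it obeys
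$$\|\mathbb E_t[\operatorname{clip}_\tau Z_t-Z_t]\|\le\frac{\mathbb E_t\|Z_t\|^2}\tau\le\frac{\delta H}{T\tau}=\frac{\delta\tau K}T .$$

A corruption changes each of $I_t$ and $D_t$ by at most $2\tau$, which proves the claim. In particular,
$$\sum\|c_t\|\le C\sqrt{KH},\qquad \sum\|c_t\|^2\le H\Big(\frac{32k}K+\frac{2\delta^2K}T\Big).\tag{17}$$

### B.2 Proof of Lemma 5

**Consequences of the stopping rule.** Let
$$J_t=\mathbf 1\{\|\varepsilon_t-S_t\|>\tau\},\qquad \pi_t=\mathbb E_tJ_t,\qquad Y_t=(1-J_t)(\varepsilon_t-S_t).$$
Step S4 ensures $\sum\|I_t\|^2\le H+\tau^2$. At uncorrupted iterations, $\|I_t\|^2=J_t\tau^2+\|Y_t\|^2$. At the others, the right side is at most $\tau^2$. Hence
$$\sum J_t\le2K,\qquad \sum\|Y_t\|^2\le2H.\tag{18}$$
Furthermore, $\mathbb E_tY_t=-(1-\pi_t)S_t-\mathbb E_t[J_t\varepsilon_t]$, and the last term has norm at most $\sigma\sqrt{\pi_t}$.

**Bounding the tracking error.** Let $\rho=\sqrt{H^{1-q}/T}$ and $\varphi(S)=\sqrt{\|S\|^2+\rho^2}$. This function is convex, $1$-Lipschitz and $(1/\rho)$-smooth.

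In (16), use convexity for the contraction $(1-\alpha(1-\pi_t))S_t$. Use smoothness for the centered term $\alpha(Y_t-\mathbb E_tY_t)$, together with $d_t$ in Option I. Use the Lipschitz bound for the rest. This gives
$$
\begin{aligned}
\mathbb E_t\varphi(S_{t+1})\le{}&\varphi(S_t)-\alpha(1-\pi_t)\|S_t\|+\frac{\alpha^2}\rho\mathbb E_t\|Y_t\|^2+b\\
&+\alpha\big(\rho+\sigma\sqrt{\pi_t}+\tau\pi_t+\mathbb E_t\|c_t\|\big),
\end{aligned}
$$
where $b=\lambda$ in Option A and $b=\lambda^2/\rho$ in Option I.

Each of $T\rho$, $\alpha H/\rho$ and $Tb/\alpha$ is at most $C\sqrt{TH^{1-q}}$. Sum the display, divide by $\alpha$, and use (17) and (18):
$$\mathbb E\sum(1-\pi_t)\|S_t\|\le C\mathcal B,\qquad \mathcal B:=\sqrt{TH^{1-q}}+H^q+\sqrt{KH}+\sigma\sqrt{K\,\mathbb E\nu}.$$

Next, $\|M_t-\mu_t\|\le\|S_t\|+\lambda+\alpha\|I_t\|+\alpha\|D_t\|$. We have $\sum\alpha\|I_t\|\le\sqrt{2T}$ and $\mathbb E\sum\alpha\|D_t\|\le T\lambda+k\tau$. So the sum $P=\sum(1-\pi_t)\|M_t-\mu_t\|$ also satisfies $\mathbb EP\le C\mathcal B$.

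**Descent.** As in the analysis of normalized momentum (Cutkosky and Mehta, 2020),
$$\langle\mu_t,\operatorname{Orth}(M_t)\rangle\ge\|\mu_t\|-2\sqrt n\,\|M_t-\mu_t\|.$$
The left side is also at least $\|\mu_t\|-2\sqrt n\|\mu_t\|$. Average the two bounds with weights $1-\pi_t$ and $\pi_t$, and insert the result into the smoothness inequality.

It follows that both $\eta\sum\|\mu_t\|$ and $F:=\max_{t\le\nu}(f(X_t)-\inf f)$ are at most
$$\Delta+\tfrac12Ln\theta^2+2\sqrt n\,\eta P+2\sqrt n\,\eta\sum\pi_t\|\mu_t\|.\tag{19}$$
By (18),
$$\mathbb E\sum\pi_t\|\mu_t\|=\mathbb E\sum J_t\|\mu_t\|\le2K\sqrt{2L\,\mathbb EF}.$$
Since $\eta K\le\theta$, the expectation of the last term in (19) is at most $\frac12\mathbb EF+16nL\theta^2$.

The variable $F$ is bounded, so we may absorb it to get $\mathbb EF\le C(1+\eta\mathcal B)$. Returning to (19) gives $\mathbb E\sum\|\mu_t\|\le C(1/\eta+\mathcal B)$, as claimed. ∎

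### B.3 Proof of Lemma 6

Take $H_*\ge4$, so that $\alpha\le1/2$. By (17) and the hypothesis, $\sum\|c_t\|^2\le H/50$.

Let $u_t=\operatorname{clip}_\tau S_t$. Clipping is odd and $1$-Lipschitz, so (16) can be written as
$$S_{t+1}=S_t-\alpha(u_t-e_t)+d_t,\qquad \|e_t\|\le\|\varepsilon_t\|+\|c_t\|.$$
Let $\mathfrak h$ be the Huber function, with $\nabla\mathfrak h=\operatorname{clip}_\tau$ and $0\le\mathfrak h(S)\le\|S\|^2/2$. It is $1$-smooth, and therefore
$$\mathfrak h(S_{t+1})\le\mathfrak h(S_t)-\frac\alpha2\|u_t\|^2+\frac\alpha2\|e_t\|^2+\langle u_t,d_t\rangle+\|d_t\|^2 .$$

In Option A, the inner product is at most $\alpha\|u_t\|^2/4+\lambda^2/\alpha$, and $T\lambda^2/\alpha^2\le\delta H^q$. In Option I, it has conditional mean zero, and $T\lambda^2/\alpha\le\delta H^q$. Summing gives, in both cases,
$$\mathbb E\sum\|u_t\|^2\le2\,\mathbb E\sum\|e_t\|^2+CH^q\le4\sigma^2T+\frac{4H}{50}+CH^q .$$

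At uncorrupted iterations $\|I_t\|\le\|u_t\|+\|\varepsilon_t\|$. The corrupted ones contribute at most $k\tau^2\le H/2000$ to the energy. Hence
$$\mathbb E\sum\|I_t\|^2\le10\sigma^2T+H/6+CH^q .$$
Since $q<1$, this is at most $H/4$ once $H\ge C(1+\sigma^2T)$. Markov's inequality completes the proof. ∎

### B.4 Proof of Theorem 7

Suppose first that $500\delta^2K>T$. Every iterate is then within distance $\sqrt n\,\theta T/K\le C$ of the initial point, so $\mathrm{Err}_T\le C$. In this case $T^{-1/2}+k/T\ge c$, and the claim follows.

Otherwise Lemma 6 applies, and we may take $H_*\ge H_{\rm init}$. Number the epochs with budget at least $H_*$ by $j=0,1,\dots$. Epoch $j$ has budget at most $2^{j+1}H_*$ and is reached with probability at most $4^{-j}$. Thus the expected number of epochs is at most $C\ell$, and for each fixed $a\in(0,1]$,
$$\mathbb E\sum_{\rm epochs}H^a\le C_aH_*^a .$$

Sum Lemma 5 over the epochs. Their lengths add up to $T$, so Cauchy–Schwarz bounds the sum of the last terms by $C\sigma\sqrt{KT\ell}$. We obtain
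$$T\cdot\mathrm{Err}_T\le C\Big(\sqrt{TH_*^{1-q}}+K\ell+H_*^q+\sqrt{KH_*}+\sigma\sqrt{KT\ell}\Big).$$

Because $H_*\le CT$ and $q\le2/3$, we have $H_*^q\le C\sqrt{TH_*^{1-q}}\le CT\mathcal R_0$. Also $\sqrt{KH_*}\le C(K+\sigma\sqrt{KT})$. Finally, $\ell/T+\sigma\sqrt{\ell/T}\le C\mathcal R_0$, so $K=2000(k+1)$ may be replaced by $k$. ∎

## C Proof of Theorem 8

All functions depend only on $x=X_{11}$, and the initial point is $0$.

**Part (a).** Let $J=\lceil8T/k\rceil$ and $\epsilon=1/(4J)$. Let $\mathsf b$ be the $J$-periodic function equal to $\min\{x,1-x\}$ on $[0,1]$ and to $0$ on $[1,J]$. For $j\in\{0,\dots,J-1\}$, define $f_j$ by
$$f_j'(x)=\epsilon-\mathsf b(x-j).$$
This derivative has mean zero over a period. Hence $f_j$ is periodic and $1$-smooth, with oscillation at most $1/4$. Its derivative equals $\epsilon$ outside $A_j=[j,j+1)+J\mathbb Z$, and the sets $A_j$ partition the line.

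Run the method against the constant reply $\epsilon$, and choose $j$ uniformly and independently. The expected number of iterations with a query in $A_j$ is at most $2T/J\le k/4$. So there are more than $k$ of them with probability at most $1/4$. The output lies in $A_j$ with probability $1/J\le1/8$.

Now give the method $f_j$, and let the adversary answer $\epsilon$ on $A_j$ for as long as its budget lasts. With probability at least $1/2$, the two runs coincide and the output has derivative $\epsilon$. For some $j$, the expected error is therefore at least $\epsilon/2\ge k/(72T)$.

**Part (b).** Let $\pi=k/(4T)$ and $h=\sigma/\sqrt\pi$.

The noisy instance is $f_1(x;\xi)=x^2/2+\xi hx$ with $\xi\sim\mathrm{Bernoulli}(\pi)$. Its variance is at most $\sigma^2$, its initial gap is at most $1$, and $f_1'(x)=x+\sigma\sqrt\pi$.

The noiseless instance is $f_0(x)=x^2/2$. Its adversary adds $h$ to the replies of each iteration independently with probability $\pi$, until its budget is spent.

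Couple these choices with the samples $\xi_t$. By Markov's inequality, the two runs coincide with probability at least $3/4$. Every $x$ satisfies $|f_0'(x)|+|f_1'(x)|\ge\sigma\sqrt\pi$. The two expected errors thus sum to at least $\frac34\sigma\sqrt\pi=\frac38\sigma\sqrt{k/T}$. ∎
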